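# A Short Proof of the Gated Gradient Approximation Theorem Using Forward Substitution

Claude

*Autonomous unpublished manuscript*

## Abstract

Payments between accounts form a flow on a graph, and the gated gradient model represents this flow using a vector of potentials at each node. Ceylan, Franzén and Pokorny proved that the model approximates every flow, provided that its gate can imitate any assignment of one-hot vectors to within $\epsilon$. On a graph of maximum degree $\Delta$, they use $2\Delta$ potentials per node and obtain an error of at most $4\epsilon\Delta$ times the largest flow magnitude. We give a simpler, self-contained proof of this theorem. The gate is fixed first, and the potentials are then found one node at a time by solving a linear system whose matrix is close to the identity. No allocation of free components, edge colouring or estimate of the potentials is needed. Under the same assumption on the gate, the argument also shows that $\Delta$ potentials per node suffice, and that the error is zero when $\epsilon\Delta\le 1$.

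## 1. Introduction

The transactions handled by a bank or recorded on a public ledger can be summarised as a net flow on the edges of a network of accounts. A model that explains this flow through node parameters gives a representation of each account. The simplest such model takes differences of scalar potentials, but it can only produce flows that sum to zero around every cycle.

Ceylan et al. (2021) removed this limitation by giving each node $K$ potentials and letting a gate weight their differences on each edge. Their Theorem 1 states that a sufficiently flexible gate allows any flow to be approximated. Their proof builds potentials for an ideal one-hot gate and then estimates the error caused by the actual gate. Its combinatorial part serves to keep the potentials small enough for this estimate.

In this work, the potentials are fitted to the actual gate. Once the gate is fixed, the model is linear in the potentials, and its equations can be solved in node order. This leaves no error to estimate, so the combinatorial part can be dropped as well.

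The contributions are 1) a short proof of the theorem of Ceylan et al., with its hypotheses and conclusion unchanged, and, as by-products, 2) exact representation of all flows under the same gate hypothesis when $K\ge D$ and $\epsilon D\le1$, where $D\le\Delta$ is the degeneracy of the graph, and 3) exact representation for $K\ge D$ with the sigmoid gate used in their experiments.

## 2. Background

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$, at least one edge and maximum degree $\Delta$. Edges are written $ij$ with $i<j$, and we then call $i$ a *lower neighbour* of $j$. A *flow* is a vector $\mathbf y\in\mathbb R^E$ with entries $y^{(ij)}$, and $y_{\max}=\|\mathbf y\|_\infty$. Ceylan et al. also take $G$ to be connected, which will not be needed. The $k$th standard basis vector of $\mathbb R^K$ is denoted by $\mathbb 1_k$.

The gradient model assigns a scalar $z^{(i)}$ to each node and the value $z^{(j)}-z^{(i)}$ to the edge $ij$. See Lim (2020) for its place in the Hodge theory of graphs.

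## 3. Related Works

### 3.1. Allocation of Components

The closest work is the proof of Ceylan et al. (2021), which is the only earlier proof of the theorem known to us. It visits the nodes in order and maintains, for each node, a set of unassigned components. A pigeonhole argument finds a component that is free at both ends of each new edge, and the flow value is stored there. All potentials then lie in $[-y_{\max},y_{\max}]$, from which the error bound follows.

The allocation can be shortened by phrasing it as a greedy proper edge colouring. That version must still show that the colouring exists, check that stored values do not interfere, bound the potentials and estimate the error. We keep the node-by-node order of Ceylan et al., but use none of these four steps.

### 3.2. Rigidity of Frameworks

Linear systems with one equation $\mathbf s_{ij}^T(\mathbf z^{(j)}-\mathbf z^{(i)})=y^{(ij)}$ per edge are familiar in rigidity theory. They appear there as the $k$-frames of White & Whiteley (1987), which are closely tied to decompositions into forests (Whiteley, 1988). Adding a node whose edge vectors are linearly independent keeps the equations independent. This is the classical *vertex addition*, or Henneberg move (Tay & Whiteley, 1985; Nixon & Ross, 2013), and it is the idea behind our substitution step.

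The invertibility we use is a special case of the Levy–Desplanques theorem on diagonally dominant matrices (Taussky, 1949). We claim neither idea as new, only their use for this theorem. Both are proved below in the form needed.

## 4. Gated Gradient Model

Each node $i$ has potentials $\mathbf z^{(i)}\in\mathbb R^K$ and gate parameters $\mathbf u^{(i)}\in\mathbb R^K$. Given a gate $\sigma:\mathbb R^K\times\mathbb R^K\to[0,1]^K$, the model flow $\mathbf f$ is

$$f^{(ij)}=\sigma(\mathbf u^{(i)},\mathbf u^{(j)})^T\big(\mathbf z^{(j)}-\mathbf z^{(i)}\big),\qquad ij\in E. \tag{1}$$

We call a class of gates *$\epsilon$-selective* if, for every choice of labels $k_{ij}\in\{1,\dots,K\}$, there are a gate $\sigma$ in the class and parameters $\mathbf u^{(1)},\dots,\mathbf u^{(n)}$ with

$$\big\|\sigma(\mathbf u^{(i)},\mathbf u^{(j)})-\mathbb 1_{k_{ij}}\big\|_\infty<\epsilon\qquad\text{for all } ij\in E. \tag{2}$$

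This is the hypothesis of Ceylan et al., except that they require it for all pairs of nodes and we require it only on edges. The error vector may differ from edge to edge.

**Theorem 1** (Ceylan et al., 2021). *Let $K=2\Delta$ and let an $\epsilon$-selective class of gates be given. For every flow $\mathbf y$ on $G$, there are a gate in the class and parameters $\mathbf u^{(i)},\mathbf z^{(i)}\in\mathbb R^K$ for which the model flow, Eq. (1), satisfies*

$$\|\mathbf y-\mathbf f\|_\infty\le 4\epsilon\Delta\, y_{\max}.$$

*Proof.* If $\epsilon\Delta>1$, zero potentials meet the bound. Assume $\epsilon\Delta\le1$. We show that $\mathbf f=\mathbf y$ can be achieved.

Let $k_{ij}=r$ when $i$ is the $r$th lower neighbour of $j$, and fix a gate and gate parameters satisfying Eq. (2). Choose $\mathbf z^{(1)},\dots,\mathbf z^{(n)}$ in turn. Suppose that node $j$ has lower neighbours $i_1<\dots<i_d$, and write $\mathbf s_r=\sigma(\mathbf u^{(i_r)},\mathbf u^{(j)})$. The model agrees with $\mathbf y$ on the edges $i_rj$ exactly when

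$$\mathbf s_r^T\mathbf z^{(j)}=y^{(i_rj)}+\mathbf s_r^T\mathbf z^{(i_r)},\qquad r=1,\dots,d, \tag{3}$$

and the right-hand sides are already known. Set the last $K-d$ components of $\mathbf z^{(j)}$ to zero. By Eq. (2), what remains is a $d\times d$ system with matrix $I+B$, where each entry of $B$ has absolute value less than $\epsilon$. This matrix is invertible, because

$$\|B\mathbf x\|_\infty<d\epsilon\|\mathbf x\|_\infty\le\|\mathbf x\|_\infty\qquad\text{for }\mathbf x\ne\mathbf 0.$$

So Eq. (3) can be solved for $\mathbf z^{(j)}$. Every edge is thereby matched at its higher endpoint, and $\mathbf f=\mathbf y$. □

### 4.1. Interpretation of the Proof

The labels only distinguish the edges entering a common node from below, so they are obtained by counting $1,2,\dots$ at each node separately. The edges leaving a node may all share one label. This does no harm, since each of them is matched later by the potentials at its other end.

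The original construction does have a feature that is not part of the theorem: its potentials are bounded by $y_{\max}$ and do not depend on the gate errors. Ours depend on the gate values and may grow along the node order. For the unit flow on the path $1,2,\dots,n$ with an exact one-hot gate, they are $\mathbf z^{(j)}=(j-1)\mathbb 1_1$.

## 5. Exact Flow Representation

Nothing in this section is needed for Theorem 1. It records what else the same argument gives.

The *degeneracy* $D$ of $G$ is the least integer for which the nodes can be ordered so that each has at most $D$ earlier neighbours (Lick & White, 1970). Clearly $D\le\Delta$, and the gap can be large on networks with hubs. A star, for example, has $D=1$ and $\Delta=n-1$.

**Corollary 2.** *Let $K\ge D$ and let an $\epsilon$-selective class of gates be given. If $\epsilon D\le1$, there is one choice of gate and gate parameters with which every flow $\mathbf y$ equals $\mathbf f$ for suitable potentials. For any $\epsilon>0$, an error $\|\mathbf y-\mathbf f\|_\infty\le\epsilon D\,y_{\max}$ can be achieved.*

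*Proof.* Repeat the proof of Theorem 1 along an ordering that attains $D$, with earlier neighbours in place of lower neighbours. An edge directed from the current node to an earlier one only changes the sign of the flow value in Eq. (3). The argument needs just $d\le K$ and $d\epsilon\le1$, which hold when $\epsilon D\le 1$, and the labels do not depend on $\mathbf y$. If $\epsilon D>1$, use zero potentials. □

The experiments of Ceylan et al. use the sigmoid gate

$$[\sigma(\mathbf u^{(i)},\mathbf u^{(j)})]_k=\frac{1}{1+e^{-(u_k^{(i)}+u_k^{(j)})}}. \tag{4}$$

For $K\ge2$ and $\epsilon\le1/2$, this gate is not $\epsilon$-selective on any graph containing a 4-cycle. Indeed, labelling the edges of the cycle $1,2,1,2$ would force the sum of $u_1^{(i)}$ over its four nodes to be both positive and negative. Forward substitution still applies, since it only needs invertible matrices.

**Proposition 3.** *Let $K\ge D$, and use the gate in Eq. (4) with $u_k^{(i)}=-\log(ik)$. Then every flow on $G$ equals $\mathbf f$ for suitable potentials.*

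*Proof.* Solve for the potentials in the order used in Corollary 2. At a node $j$ with earlier neighbours $i_1,\dots,i_d$, the square system has entries $1/(1+i_rjk^2)$ for $r,k\le d$. This is a rescaled Cauchy matrix, and its invertibility follows by the usual argument. A linear relation among its rows with coefficients $c_r$ makes

$$R(t)=\sum_{r=1}^d\frac{c_r}{1+i_rjt}$$

vanish at the $d$ points $t=1,4,\dots,d^2$. Over the common denominator, the numerator of $R$ has degree less than $d$, so $R$ is identically zero. The points $-1/(i_rj)$ are distinct, so any non-zero $c_r$ would give $R$ a pole. Hence all $c_r$ vanish. □

## 6. Conclusions

We have proved the approximation theorem for the gated gradient model by fixing the gate and solving for the potentials in node order. The proof rests on one fact, that a matrix close to the identity is invertible. With $K\ge D$, the same substitution represents every flow exactly, both for $\epsilon$-selective classes with $\epsilon D\le1$ and for the sigmoid gate. These results concern representation only, and do not address training or prediction on unobserved edges.
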